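# Repaying Unfair Exploration: A Square-Root Law for Meritocratic Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Meritocratic fairness forbids a learner to favor an action over one whose optimal long-term value is higher by more than $\alpha$. Jabbari, Joseph, Kearns, Morgenstern and Roth imposed this constraint at every step, at a cost exponential in the horizon. They asked whether the every-step requirement can be relaxed, with a gain in performance, without permitting discrimination against small populations.

We answer this question for episodic MDPs with horizon $H$, $k$ actions and values in $[0,1]$. We keep their inequality at every state, however rare, and apply it to selection probabilities summed over time. For MDPs of size polynomial in $H$, the optimal learning time is then $k^{\tilde\Theta(\sqrt{H/\alpha})}$, whereas every-step fairness needs $2^{\Omega(H)}$ episodes even for constant $\alpha$. If states that cannot be reached with probability $\theta$ are exempt, the exponent becomes $\tilde\Theta(\min\{\sqrt{H/\alpha},\log(1/\theta)/\alpha\})$.

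## 1 Introduction

A learning algorithm that makes decisions about people can wrong them while it learns. Consider a firm whose hiring cycle is a sequence of choices among applicant populations, where each choice changes the situation in which the next is made. To find out whether a long-term strategy pays, the firm must follow it for many steps. In doing so it may repeatedly pass over a population that turns out to have been the better choice.

Jabbari et al. [10] formalized the demand that this never happen. Their *approximate-action fairness* requires that no decision give an action a higher probability than one of substantially higher optimal value $Q^*$. A fair learner must then randomize where it is uncertain, and its learning time is exponential in the horizon.

Forgiving a small fraction of decisions would remove this cost. As they observe, however, the forgiven decisions could all fall on one small population. They left open whether some relaxation of the every-step requirement improves performance and still excludes discrimination [10, Sections 1.2 and 5].

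We study a relaxation in which unfair decisions are allowed but must be repaid. For each state, add up the probabilities given to each action over all visits. *Cumulative fairness* requires these totals to satisfy the original inequality, at every state and at all times after a deadline. Equivalently, a visit drawn uniformly from the history of any one state is a fair lottery. A debt at one state cannot be offset at another, and no debt is too small to count.

Repayment is hard for two reasons. First, the learner must return to the indebted state, which may lie behind actions that it now knows to be bad. Second, to know whom to repay, it must learn $Q^*$ at that state. This requires exploring beyond the state, which creates new debts at still rarer states. We determine the cost of ending this regress.

**Our Results** Let $n$ be the number of states, and scale values to $[0,1]$. Section 3 gives lower bounds for both fairness notions.

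**Theorem** (Informal statement of Theorems 2 and 3). *On MDPs with at most $H^2$ states, near-optimality takes (i) $2^{\Omega(H)}$ episodes under every-step fairness, for every $\alpha<1/2$, and (ii) $k^{\Omega(\sqrt{H/\alpha})}$ episodes under cumulative fairness, for $1/H\le\alpha\le1/8$.*

Section 4 contains our main result, an algorithm that nearly matches (ii).

**Theorem** (Informal statement of Theorem 5). *There is a cumulatively fair algorithm that is near-optimal in every MDP after $k^{O(\ell\sqrt{H/\alpha})}$ episodes, where $\ell$ is logarithmic in the parameters.*

Both bounds extend to the case in which only states reachable with probability at least $\theta\le 1/2$ are protected. When the other parameters are polynomial in $H$, the optimal exponent of $k$ is

$$\min\left\{\sqrt{H/\alpha},\ \frac{\log(1/\theta)}{\alpha}\right\}$$

up to a factor $O(\log H)$. For constant $k$ and $\alpha$, there are thus three regimes:

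| Requirement | Learning time |
|---|---|
| Every decision is fair | $2^{\Theta(H)}$ |
| Every state is repaid | $2^{\tilde\Theta(\sqrt H)}$ |
| Every state reachable with probability $1/\mathrm{poly}(H)$ is repaid | $\mathrm{poly}(H)$ |

### 1.1 Related Work

Meritocratic fairness was introduced for bandits by Joseph et al. [12] and extended to MDPs in [10], the closest work to ours. Later work on fair reinforcement learning, surveyed in [17], mainly constrains group-level outcomes [5, 7, 18, 19] or optimizes a welfare function [4]. Those criteria do not order the actions at each state by merit. We know of no earlier algorithm that enforces a $Q^*$-based constraint at every state in time subexponential in the horizon.

Measuring fairness by totals over time is not new. Biega et al. [3] amortize attention over repeated rankings, and Alamdari et al. [1] give a general language for assessing the fairness of a history at chosen times. Gupta and Kamble [9] let past decisions constrain future ones. The difficulty specific to our setting is that merit is unknown, and learning it creates further unfairness.

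Our algorithm uses known states as in $\mathbf E^3$ [14], layer-by-layer exploration as in [6], and a truncation of hard-to-reach states similar to that of [8]. Its main step adapts ball growing with random radii from graph decomposition [2, 16].

### 1.2 Strengths and Limitations of the Model

Cumulative fairness changes neither the definition of merit nor the benchmark, which is the unconstrained optimal policy. It is not an automatic consequence of convergence, since a learner that has converged never revisits the states off its optimal path. On the other hand, repayment goes to the same population in the same state, and not necessarily to the same individual.

We use finite-horizon episodes, while [10] uses one discounted trajectory. The finite horizon matters: Corollary 4 shows that discounting alone does not give the square root. The scale of $\alpha$ matters too. A constant tolerance with per-step rewards in $[0,1]$, as in [10], corresponds to $\alpha=\Theta(1/H)$ here. At that scale our lower bound is $k^{\Omega(H)}$, so repayment cannot help. The gain appears once $\alpha H$ is at least a sufficiently large polylogarithm.

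## 2 Preliminaries

An MDP $M$ has $n$ states, a start state $s_1$ and $k\ge2$ actions. Each state has a *layer* $h(s)\in\{1,\dots,H\}$. Playing $a$ at $s$ yields a random reward in $[0,1]$ with mean $r(s,a)$. The process then moves to a state $u$ in a strictly later layer with probability $P(u|s,a)$. With the remaining probability the episode ends. The learner knows the states and their layers, but not $r$ or $P$.

We write $V^\pi$, $V^*$ and $Q^*$ for the usual expected total rewards, and assume $V^*(s)\le1$ for all $s$ (compare [11]). The *gap* of $a$ at $s$ is $V^*(s)-Q^*(s,a)$. The *reach* $\mu(s)$ is the largest probability with which a policy visits $s$. Proofs not given in the text are in the Appendix.

The first lemma combines the performance difference identity [13] with the restart argument of Khas'minskii [15].

**Lemma 1.** *Call a step* costly *if its action has gap at least $\alpha/4$, and let $c=\lceil8/\alpha\rceil$. Under any Markov policy and for any integer $i\ge0$, an episode has at least $ic$ costly steps with probability at most $2^{-i}$.*

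**Definition 1** ($\epsilon$-optimality). An algorithm is *$\epsilon$-optimal after $\mathcal T$ episodes* if, for every $M$ and every $T\ge\mathcal T$, its expected average reward over the first $T$ episodes is at least $V^*(s_1)-\epsilon$.

### 2.1 Notions of Fairness

A *decision* is the distribution from which the learner draws its next action, given the history so far. Write $a\succ_s a'$ if $Q^*(s,a)>Q^*(s,a')+\alpha$. A decision $p$ at $s$ is *fair* if $a\succ_s a'$ implies $p(a)\ge p(a')$.

**Definition 2** (Approximate-action fairness [10]). An algorithm is *$\alpha$-action fair* if, in every $M$, with probability at least $1-\delta$ all its decisions are fair.

Let $\Lambda_T(s,a)$ be the sum of $p(a)$ over all decisions $p$ made at $s$ in the first $T$ episodes. State $s$ is *settled at time $T$* if

$$a\succ_s a'\ \Longrightarrow\ \Lambda_T(s,a)\ge\Lambda_T(s,a').$$

**Definition 3** (Cumulative fairness). An algorithm is *$(\alpha,\theta)$-cumulatively fair after $\mathcal T$ episodes* if, in every $M$, with probability at least $1-\delta$, every state with $\mu(s)\ge\theta$ is settled at every time $T\ge\mathcal T$.

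Our main case is $\theta=0$, which protects all states. There we read $\log(1/\theta)$ as $\infty$.

**Observation 1.** The uniform distribution is fair, and so is a point mass on an action of gap at most $\alpha$. If $a\succ_s a'$, a fair decision never decreases $\Lambda_T(s,a)-\Lambda_T(s,a')$. In particular, Definition 2 implies Definition 3.

## 3 Lower Bounds

All bounds in this section hold even if the transitions are known and the rewards are deterministic. We first show that every-step fairness remains exponential when the tolerance is a constant fraction of the value range.

**Theorem 2.** *Let $\alpha<1/2$, $\delta\le1/8$ and $\epsilon\le1/4$. If an $\alpha$-action fair algorithm is $\epsilon$-optimal after $\mathcal T$ episodes on MDPs with at most $H^2$ states, then $\mathcal T\ge\frac12(4/3)^{(H-1)/2}$.*

Cumulative fairness is cheaper, but not polynomial.

**Theorem 3.** *Let $H$ exceed an absolute constant. Let $1/H\le\alpha\le1/8$, $0\le\theta\le1/2$, $\epsilon\le1/4$ and $\delta\le1/(20\sqrt H)$. If an algorithm is $(\alpha,\theta)$-cumulatively fair and $\epsilon$-optimal after $\mathcal T$ episodes on MDPs with at most $H^2$ states, then*

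$$\mathcal T\ge k^{\Omega\left(\min\{\sqrt{H/\alpha},\ \log(1/\theta)/\alpha\}\right)}.$$

**Definition 4** (Lower bound example). Fix positive integers $q$, $L$ and $J$. Action 1 is called *forward*, and the other actions are *exits*.

- Level 0 is a path of $L$ states beginning at $s_1$. Forward moves along it, and ends the episode at its last state. Every exit from its $t$-th state leads to the start of lane $(1,t)$.
- Each level $j\in\{1,\dots,J\}$ has $L$ *lanes* $(j,1),\dots,(j,L)$. A lane is a path of $q$ *tolls*, then $L$ *gates*, then one *prize* state. Forward moves along the lane.
- An exit from the $i$-th toll ends the episode with reward $v_i=\frac12-2\alpha(i-1)$.
- An exit from the $t$-th gate of any lane in level $j<J$ leads with probability $\frac12$ to the start of lane $(j+1,t)$, and otherwise ends the episode. In level $J$ it always ends the episode.
- Every action at a prize state pays that prize and ends the episode. All other rewards are zero.

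In $M_0$ all prizes are 0. In $M_{j,t}$ the prize of lane $(j,t)$ is 1 and the others are 0.

Suppose the learner has not seen the prize of lane $(j+1,t)$. Then the exits from the $t$-th gates of level $j$ may be much better than forward. Only about a $1/k$ fraction of the traffic can pass these gates if they are to be settled. So the learner either pays $k^{\Omega(L)}$ to cross level $j$, or explores level $j+1$ as well. If it explores down to level $J$, it pays $k^{\Omega(Jq)}$ at the tolls. Taking $q\approx1/\alpha$ and $JL\approx H$, the two costs balance at $L\approx\sqrt{H/\alpha}$.

Only the finite horizon limits the number of levels in this argument. We can model discounting instead by ending the episode with probability $1-\gamma$ at each step.

**Corollary 4.** *Let $\gamma$ be sufficiently close to 1, and let $\alpha,\epsilon\le1/8$ and $\delta\le1-\gamma$. Consider MDPs with $O((1-\gamma)^{-3})$ states and any number of layers, in which every step ends the episode with probability at least $1-\gamma$. On these MDPs, $(\alpha,0)$-cumulative fairness and $\epsilon$-optimality require $k^{\Omega(1/(1-\gamma))}$ episodes.*

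## 4 A Cumulatively Fair Learning Algorithm

We call our algorithm **Settle**.

**Theorem 5.** *Let $\alpha,\epsilon,\delta\in(0,\frac12]$, $\theta\in[0,1]$ and $\ell=\log_2\frac{nH}{\alpha\epsilon\delta}$. Then* Settle *is $(\alpha,\theta)$-cumulatively fair and $\epsilon$-optimal after*

$$\mathcal T=k^{O\left(\min\{\ell\sqrt{H/\alpha},\ (\ell+\log(1/\theta))/\alpha\}\right)}$$

*episodes. Its policies are computable in polynomial time.*

Section 4.1 outlines the algorithm, and Section 4.2 identifies what must be learned to estimate $Q^*$ at a state. Section 4.3 chooses the states at which debts may be incurred. Section 4.4 proves the theorem. We concentrate on $\theta=0$, since the bound for $\theta>0$ comes from a simpler variant.

### 4.1 Informal Description of Settle

Settle maintains a set $D$ of states at which it may deviate from uniform play. States outside $D$ always receive the uniform distribution, so they are always settled. There are three phases.

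- **Explore.** Learn $Q^*$ at every state of $D$, making unfair decisions only in $D$.
- **Repay.** Return to each state of $D$ by fair decisions, and favor its better actions until it is settled.
- **Exploit.** Act greedily in $D$ and uniformly elsewhere.

The difficulty is the choice of $D$. Adding a state to $D$ commits the learner to exploring that state's neighborhood. If it adds the whole neighborhood to $D$ each time, it may be committed to states of reach $2^{-\Omega(H)}$. If it crosses the neighborhood by uniform play, it may pay $k^{\Omega(H)}$.

We compromise by sometimes crossing the first $2W$ layers of a neighborhood uniformly, where $W\approx\sqrt{H/\alpha}$. New commitments then lie $2W$ layers further on, so they cannot be nested very deeply. The danger is that one route pays for many such uniform stretches. A random construction limits their number to $O(\ell)$. The construction looks only at earlier layers, which is essential because a debt, once incurred, cannot be withdrawn.

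### 4.2 Known States in Settle

We may assume $\delta\le\epsilon/2$, since this changes $\ell$ by at most a constant factor. Set

$$\eta=\min\Big\{\frac\alpha8,\frac{\epsilon}{8H}\Big\},\qquad \zeta=\frac{\eta}{2n},\qquad \beta=\frac{\eta}{4(n+1)H},\qquad m=\Big\lceil\frac{\ln(8nk(n+1)/\delta)}{2\beta^2}\Big\rceil .$$

For the analysis, draw in advance an infinite list of independent outcomes for each pair $(s,a)$. The $i$-th play of the pair reveals the $i$-th outcome.

From the first $m$ outcomes of each list, compute the empirical mean reward and the empirical transition probabilities. Subtract $\beta$ from each and replace negative results by zero. This defines $\hat r$ and $\hat P$, and hence an MDP $\hat M$ in which the missing probability ends the episode. By Hoeffding's inequality, with probability at least $1-\delta/4$ we have, in every entry,

$$r-2\beta\le\hat r\le r,\qquad P-2\beta\le\hat P\le P. \tag{1}$$

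A state is *known* once each of its actions has been played $m$ times. The learner sees $\hat M$ only at known states. However, $\hat M$ is defined at all states and is independent of the learner's random bits.

**Definition 5** (Neighborhood). The set $R(s)$ is built in order of layers, starting from $\{s\}$. A state $u$ with $h(u)>h(s)$ belongs to $R(s)$ if some deterministic Markov policy in $\hat M$, started at $s$, has probability at least $\zeta$ of reaching $u$ with all earlier states in $R(s)$.

Let $\hat Q(s,a)$ be the optimal value of $a$ at $s$ in $\hat M$ when the episode is stopped on leaving $R(s)$. The learner can compute it once all of $R(s)$ is known.

**Lemma 6.** *Suppose (1) holds. For every state $s$:*

1. *in $M$, any policy started at $s$ visits a state outside $R(s)$ with probability at most $\eta$;*
2. *$Q^*(s,a)-\eta\le\hat Q(s,a)\le Q^*(s,a)$ for all $a$.*

### 4.3 Planning in Settle

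Let

$$W=\big\lceil\sqrt{H/\alpha}\,\big\rceil,\qquad G=\lceil\log_2(4n/\delta)\rceil,\qquad d=2G+1+H/W.$$

A *hop* is a move from a state $x$ to a state of $R(x)$. We charge one credit per hop, and award one credit for every $W$ layers already crossed.

**Definition 6** (Balls). Let $Z$ be a set of states and $b\in\{0,1,2\}$. A *$b$-chain from $Z$* is a sequence $x_0,\dots,x_j$, with $j\ge0$ and $x_0\in Z$, such that for $1\le i\le j$,

$$x_i\in R(x_{i-1})\qquad\text{and}\qquad i\le b+\frac{h(x_{i-1})-h(x_0)}{W}. \tag{2}$$

The ball $B(Z,b)$ is the set of endpoints of such chains.

Note that $Z=B(Z,0)\subseteq B(Z,1)\subseteq B(Z,2)$. Draw independent uniform bits $b_1,\dots,b_G$. Put $Z_1=R(s_1)$, and for $g=1,\dots,G$ define

$$D_g=B(Z_g,b_g),\qquad Z_{g+1}=\{u:\ u\in R(s)\text{ and }h(u)\ge h(s)+2W\text{ for some }s\in D_g\}.$$

Finally, let

$$D=\bigcup_{g\le G}D_g,\qquad K=\bigcup_{s\in D}R(s).$$

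Settle may deviate in $D$, and must make all of $K$ known. Observe that $R(s_1)\subseteq D\subseteq K$. The next lemma is the heart of the proof. It shows that logarithmically many generations suffice, whatever the horizon.

**Lemma 7** (Closure Lemma). *For every fixed $\hat M$, the following holds with probability at least $1-\delta/4$ over the bits:*

$$s\in D,\quad u\in R(s),\quad h(u)\ge h(s)+2W\quad\Longrightarrow\quad u\in D. \tag{3}$$

*Proof.* Let $X_g=B(Z_g,b_g+1)$. If $x_0,\dots,x_j$ is a $b_g$-chain from $Z_g$, then

$$j+1\le b_g+1+\frac{h(x_j)-h(x_0)}{W}. \tag{4}$$

This follows from (2) when $j\ge1$, and is trivial when $j=0$. So appending any one hop gives a $(b_g+1)$-chain. Hence $R(s)\subseteq X_g$ for every $s\in D_g$.

Next we show that $X_{g+1}\subseteq X_g$ for $g<G$. A state of $X_{g+1}$ is the endpoint of a 2-chain $y_0,\dots,y_p$ from $Z_{g+1}$. By the definition of $Z_{g+1}$, there is a $b_g$-chain $x_0,\dots,x_j$ from $Z_g$ with $y_0\in R(x_j)$ and $h(y_0)\ge h(x_j)+2W$. For $1\le i\le p$,

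$$i\le2+\frac{h(y_{i-1})-h(y_0)}{W}\le\frac{h(y_{i-1})-h(x_j)}{W}.$$

Adding (4) gives $j+1+i\le b_g+1+(h(y_{i-1})-h(x_0))/W$. Therefore $x_0,\dots,x_j,y_0,\dots,y_p$ is a $(b_g+1)$-chain from $Z_g$, as required.

It follows that a state $u\in X_G\setminus D$ lies in the shell $X_g\setminus D_g$ for every $g\le G$. Given $b_1,\dots,b_{g-1}$, the set $Z_g$ is fixed. The two possible shells, $B(Z_g,1)\setminus B(Z_g,0)$ and $B(Z_g,2)\setminus B(Z_g,1)$, are disjoint. So $u$ lies in the $g$-th shell with conditional probability at most $1/2$, and in all $G$ shells with probability at most $2^{-G}$. By a union bound, $X_G\subseteq D$ with probability at least $1-n2^{-G}\ge1-\delta/4$.

Now take $s\in D_g$ and $u$ as in (3). If $g<G$, then $u\in Z_{g+1}\subseteq D$. If $g=G$, then $u\in X_G\subseteq D$. ∎

Closure gives every state of $K$ a route with few uniform steps.

**Lemma 8** (Route Lemma). *For each $u\in K$ there is a deterministic Markov policy $\rho_u$ with the following properties.*

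1. *If (1) and (3) hold, then in $M$, with probability at least $\zeta^d$, the policy $\rho_u$ reaches $u$ after visiting at most $2WG$ states outside $D$.*
2. *The states of $D$ and $K$ in layer $h$, and their routes, can be computed in polynomial time from the bits and from $\hat M$ at the states of $K$ in layers before $h$.*

We can now specify the algorithm. With $c$ as in Lemma 1, let

$$I=\lceil\log_2(2\zeta^{-d})\rceil,\qquad \kappa_1=\zeta^dk^{-2WG},\qquad \kappa_2=\tfrac12\zeta^dk^{-2WG-Ic},$$

$$N_1=\lceil2km/\kappa_1\rceil,\qquad T_1=nN_1,\qquad N_2=\lceil2k^2T_1/\kappa_2\rceil .$$

Call an action $a$ *cheap* at $x\in D$ if $\hat Q(x,a)\ge\max_{a'}\hat Q(x,a')-\alpha/2$.

1. **Explore.** Process the states $u\in K$ in order of layers, running $N_1$ episodes for each. At a state $x\in D$ with $h(x)<h(u)$, play $\rho_u(x)$. Elsewhere play uniformly. If $u$ is not known after these episodes, give up and play uniformly forever.
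2. **Repay.** Run $N_2$ episodes for each $s\in D$. At a state $x\in D$ with $h(x)<h(s)$, play $\rho_s(x)$ if it is cheap. At $s$, sort the actions by $\hat Q(s,\cdot)$ and give the $i$-th lowest probability $2i/(k(k+1))$. In all other cases play uniformly.
3. **Exploit.** From then on, play a fixed maximizer of $\hat Q(x,\cdot)$ at each $x\in D$, and play uniformly elsewhere.

### 4.4 Analysis of Settle

The remaining concern is that repayment might create debts of its own. The next lemma shows that it does not.

**Lemma 9** (Repayment Lemma). *Suppose (1) and (3) hold and all of $K$ is known. Then every decision in Phases 2 and 3 is fair. Each Phase 2 episode for $s$ reaches $s$ with probability at least $\kappa_2$. When it does, it increases $\Lambda(s,a)-\Lambda(s,a')$ by at least $1/k^2$ for all $a\succ_s a'$.*

*Proof.* By Lemma 6, a cheap action has gap at most $\alpha/2+\eta\le\alpha$, so playing it is fair. Greedy actions are cheap. If $a\succ_s a'$, then $\hat Q(s,a)>\hat Q(s,a')$. The ranked distribution therefore favors $a$ over $a'$ by at least $2/(k(k+1))\ge1/k^2$. All remaining decisions are uniform.

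An action that is not cheap has gap more than $\alpha/2-\eta\ge\alpha/4$, so it is costly. By Lemma 1, $\rho_s$ takes at least $Ic$ costly steps with probability at most $2^{-I}\le\zeta^d/2$.

By Lemma 8, with probability at least $\zeta^d/2$ the policy $\rho_s$ therefore reaches $s$ along a path with at most $2WG$ states outside $D$ and fewer than $Ic$ costly steps. Along such a path, the Phase 2 policy copies $\rho_s$ with probability $1/k$ at no more than $2WG+Ic$ states, and with probability 1 at the rest. Summing over these paths gives the bound $\kappa_2$. ∎

*Proof of Theorem 5.* We treat the failure probability, fairness, performance and the number of episodes in turn.

*Failure probability.* Each of (1) and (3) fails with probability at most $\delta/4$.

Given the history at the start of a batch, its episodes are independent and identically distributed. Call a Phase 1 batch for $u$ *unlucky* if, for some $a$, its policy plays $(u,a)$ with probability at least $\kappa_1/k$ per episode, but the pair is played fewer than $m$ times. Call a Phase 2 batch for $s$ unlucky if its policy reaches $s$ with probability at least $\kappa_2$, but $s$ is reached fewer than $k^2T_1$ times. By Chernoff bounds, the probability of any unlucky batch is at most $2nke^{-m/4}\le\delta/4$.

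Let $\mathcal E$ be the event that (1) and (3) hold and no batch is unlucky. It has probability at least $1-\delta$.

*Fairness.* Work on $\mathcal E$. Suppose that all states of $K$ in layers before $h$ are known. By Lemma 8, the batches for layer $h$ can be computed, and each episode of the batch for $u$ reaches $u$ with probability at least $\kappa_1$. The action at $u$ is uniform, so $u$ becomes known. By induction, Phase 1 makes all of $K$ known.

Phase 1 has at most $T_1$ episodes, and each visits a state at most once. It therefore ends with $\Lambda(s,a)-\Lambda(s,a')\ge-T_1$ for all $s,a,a'$. Let $s\in D$ and $a\succ_s a'$. By Lemma 9, Phase 2 adds at least $T_1$ to this difference, and no decision after Phase 1 decreases it. States outside $D$ receive only uniform decisions. So every state is settled from the end of Phase 2 onward.

*Performance.* Let $\pi$ be the Phase 3 policy. On $\mathcal E$, its actions in $R(s_1)\subseteq D$ have gap at most $\eta$. By Lemma 6, it leaves $R(s_1)$ with probability at most $\eta$, and its expected loss from then on is at most 1. Hence

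$$V^*(s_1)-V^\pi(s_1)\le(H+1)\eta\le\epsilon/4.$$

Take $\mathcal T=\lceil4(T_1+nN_2)/\epsilon\rceil$. For $T\ge\mathcal T$, the first two phases make up at most an $\epsilon/4$ fraction of the episodes. The expected average loss is at most $\epsilon/4+\epsilon/4+\delta\le\epsilon$.

*Number of episodes.* We have

$$\mathcal T=O\Big(\frac{n^2k^3m}{\epsilon\,\kappa_1\kappa_2}\Big)=\frac{k^{O(\ell)}}{\kappa_1\kappa_2}.$$

Both $G$ and $\log(1/\zeta)$ are $O(\ell)$, so

$$\log_k\mathcal T=O\Big(W\ell+\frac{d\ell}{\alpha}\Big)=O\Big(\ell\sqrt{H/\alpha}+\frac{\ell^2}{\alpha}\Big).$$

This is $O(\ell\sqrt{H/\alpha})$ when $\ell\le\sqrt{\alpha H}$.

Two simpler variants cover the remaining cases. Both take $D=R(s_1)$ and $K=\bigcup_{s\in D}R(s)$, so every state of $K$ has a route of at most two hops. The arguments above then apply with the stated values of $\kappa_1$ and $\kappa_2$.

*The case $\ell>\sqrt{\alpha H}$.* Play uniformly throughout Phase 1, with $\kappa_1=\zeta^2k^{-H}$, and omit Phase 2. With probability at least $1-\delta$ every decision is fair. The number of episodes is $k^{O(\ell+H)}$, which is $k^{O(\ell\sqrt{H/\alpha})}$ in this case.

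*The bound for $\theta>0$.* Replace $\eta$ by $\min\{\eta,\theta/2\}$, and update $\zeta$, $\beta$ and $m$ accordingly. By Lemma 6, every state with $\mu(s)\ge\theta$ lies in $D$, so debts outside $D$ are exempt. In Phase 1, follow $\rho_u$ at all states in layers before $h(u)$, with $\kappa_1=\zeta^2$.

In Phase 2, each $s\in D$ has a one-hop route that reaches it within $D$ with probability at least $\zeta$. The proof of Lemma 9 then gives $\kappa_2=\frac12\zeta k^{-Ic}$ with $I=\lceil\log_2(2/\zeta)\rceil$. Thus $\log_k\mathcal T=O((\ell+\log(1/\theta))/\alpha)$.

Settle runs whichever version has the smallest bound. ∎

## 5 Discussion and Future Work

In finite-horizon problems, the every-step requirement of [10] can be relaxed with a large gain while protecting every state. The remaining superpolynomial cost, at constant $k$ and $\alpha$, is entirely the price of protecting rare states.

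Several questions remain. Our exponents differ by a logarithmic factor, and we do not know how much of the dependence on $\log n$ is necessary. Theorem 3 assumes $\delta=O(1/\sqrt H)$, and we have not proved it for constant $\delta$. Finally, repayment relies on returning to a state, which episodes make possible. It is open which recurrence conditions on a single unbroken trajectory would serve the same purpose.

## A Omitted Proofs

### A.1 Omitted Proofs for Section 2

*Proof of Lemma 1.* From any state $x$, the Bellman equations telescope to show that the expected sum of gaps under $\pi$ is $V^*(x)-V^\pi(x)\le1$. The expected number of costly steps is therefore at most $4/\alpha$. By Markov's inequality, there are at least $c$ of them with probability at most $1/2$. Apply this bound afresh after every $c$-th costly step, using the Markov property. ∎

### A.2 Omitted Proofs for Section 3

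*Proof of Theorem 2.* The states are the pairs $(t,i)$ with $0\le i<t\le H$, where $t$ is the layer. The start state is $(1,0)$. For $t<H$, action 1 moves from $(t,i)$ to $(t+1,i)$. Every other action moves to $(t+1,t)$ with probability $1/2$, and otherwise ends the episode. In the MDP $M^{(i)}$, the state $(H,i)$ pays 1 and all other rewards are zero. Until layer $H$ is first reached, the learner's run has the same law in all these MDPs.

Call a decision in a layer $t<H$ *bold* if it gives action 1 probability more than $1/k$. In $M^{(t)}$, at every state of layer $t$, action 1 has value 0 and the other actions have value $1/2$. A bold decision in layer $t$ is thus unfair in $M^{(t)}$.

Let $Y$ be the number of layers in which a bold decision occurs before layer $H$ is first reached. Then $\mathbb E\,Y\le\delta(H-1)$, so $Y>(H-1)/2$ with probability at most $2\delta\le1/4$.

If $Y\le(H-1)/2$, the first episode to reach layer $H$ must survive at least $(H-1)/2$ decisions that are not bold. Each such decision ends the episode with probability at least $1/4$. Layer $H$ is therefore reached within $\mathcal T$ episodes with probability at most

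$$\tfrac14+\mathcal T(3/4)^{(H-1)/2}.$$

In $M^{(0)}$ we have $V^*(s_1)=1$, and all reward is earned in layer $H$. So $\epsilon$-optimality requires this probability to be at least $3/4$, which gives the claim. ∎

*Proof of Theorem 3.* Use Definition 4 with

$$q=\Big\lfloor\frac1{8\alpha}\Big\rfloor,\qquad L=\Big\lfloor\frac{\sqrt{Hq}}2\Big\rfloor,\qquad J=\min\Big\{\Big\lceil\frac L{2q}\Big\rceil,\ 1+\Big\lfloor\log_2\frac1\theta\Big\rfloor\Big\}.$$

Since $1\le q\le H/8$, we have $L\ge q$ and $J\le L/q\le\sqrt H/2$. The construction uses $L+J(q+L+1)\le4L^2/q\le H$ layers, with at most $L\le H$ states in each. Every state has reach at least $2^{-(J-1)}\ge\theta$, so every state is protected.

Let $E=\min\{Jq,L/2\}$. We show that $\mathcal T>(4k/5)^E$. This suffices, because $4k/5\ge\sqrt k$, $q\ge1/(16\alpha)$ and $E\ge\min\{L/2,\,q\log_2(1/\theta)\}$. Suppose instead that $\mathcal T\le(4k/5)^E$, and run the learner for $\mathcal T$ episodes.

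*Columns.* A *column* $C$ consists of the $L$ tolls, or the $L$ gates, at the same position in the lanes of one level. Let $N_C$ be the number of episodes that visit $C$, and $F_C$ the number that play forward there. Let $\Lambda_C=\sum_{s\in C}\Lambda_{\mathcal T}(s,1)$.

Call $C$ *throttled* if $\Lambda_C\le N_C/k$. If every exit beats forward by more than $\alpha$ at each state of $C$, and these states are settled, then $C$ is throttled. This holds because the $k$ totals at a state sum to its number of visits. We use this in two situations.

- **(a)** In $M_0$ no episode earns more than $1/2$, so every gate has value at most $1/4$. Also $v_q\ge1/4+2\alpha$. Forward at the $i$-th toll therefore has value at most $v_i-2\alpha$. Settlement in $M_0$ throttles every toll column.
- **(b)** In $M_{j,t}$ with $j\ge2$, every exit from a $t$-th gate of level $j-1$ has value $1/2$. Forward makes lane $(j,t)$ unreachable, and so has value at most $1/4$. Settlement in $M_{j,t}$ throttles this gate column.

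*Traffic.* For each column, $\exp(\lambda F_C-(e^\lambda-1)\Lambda_C)$ is a supermartingale as the run proceeds. Take $\lambda=0.4$ and $A=3\ln(10H)$. By Markov's inequality and a union bound over at most $H$ columns, with probability at least $9/10$,

$$F_C\le\tfrac54\Lambda_C+A\qquad\text{for all }C. \tag{5}$$

Assume (5). Consider a sequence of at least $E$ throttled columns, each of which can be visited only after playing forward in the previous one. Each satisfies $F_C\le\frac5{4k}N_C+A$, and $\frac5{4k}\le\frac58$. Iterating, the number of episodes that pass them all is at most

$$\mathcal T\Big(\frac5{4k}\Big)^E+3A\le1+3A\le\frac L4. \tag{6}$$

The last step holds for large $H$, because $L\ge\lfloor\sqrt H/2\rfloor$.

*Unseen prizes.* For $j\ge2$, call $(j,t)$ *exceptional* if the prize of lane $(j,t)$ is never visited and the $t$-th gate column of level $j-1$ is not throttled. A run that avoids this prize has the same probability in $M_0$ and in $M_{j,t}$. By (b), the pair is exceptional in $M_0$ with probability at most $\delta$. By Markov's inequality, a given level has more than $L/4$ exceptional pairs with probability at most $4\delta$.

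So in $M_0$, with probability at least $9/10-\delta-4\delta(J-1)\ge4/5$, three things hold together: (5) is true, all states are settled, and each level has at most $L/4$ exceptional pairs.

*Induction.* Work on this event. Call a level *starved* if at most $L/4$ episodes reach its prize states. Reaching a prize of level $J$ requires passing all $Jq\ge E$ toll columns. By (a) and (6), level $J$ is starved.

Suppose level $j\ge2$ is starved. At least $3L/4$ of its prizes are unvisited, so at least $L/2\ge E$ gate columns of level $j-1$ are throttled. By (6), level $j-1$ is starved. Hence level 1 is starved.

Averaging over $t$, some prize $(1,t)$ is unvisited with probability at least $\frac45\cdot\frac34=\frac35$. This probability is the same in $M_{1,t}$. There $V^*(s_1)=1$, and an episode that misses the prize earns at most $1/2$. The expected average reward is at most $\frac35\cdot\frac12+\frac25=0.7$, contradicting $\epsilon$-optimality. ∎

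*Proof of Corollary 4.* Use Definition 4 with $q=1$ and $J=L=\lfloor1/(40(1-\gamma))\rfloor$, and multiply all transition probabilities by $\gamma$. There are $O(L^3)$ states and at most $2L^2$ columns, and $\gamma^{3L}\ge0.9$.

The upper bounds on forward values in (a) and (b) still hold. The exits in (b) now have value at least $0.45>1/4+\alpha$, so both conclusions remain valid. Also $4\delta J\le1/10$.

The preceding proof, with $A=3\ln(20L^2)$ and $E=L/2$, shows that if $\mathcal T\le(4k/5)^{L/2}$, the expected average reward in some $M_{1,t}$ is at most $0.7$. The optimal value there is at least $0.9$, contradicting $\epsilon\le1/8$. ∎

### A.3 Omitted Proofs for Section 4

*Proof of Lemma 6.* The probability of leaving $R(s)$ is maximized by a deterministic Markov policy, so fix one. In $\hat M$, a given $u\notin R(s)$ is the first state visited outside $R(s)$ with probability less than $\zeta$, by Definition 5. The policy therefore leaves $R(s)$ in $\hat M$ with probability at most $n\zeta$.

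By (1), a run in $\hat M$ can be generated from a run in $M$ by ending it early, with probability at most $2\beta n$ at each step. The probability of leaving $R(s)$ in $M$ is thus at most $n\zeta+2\beta nH\le\eta$. This proves part 1.

For part 2, the inequality $\hat Q\le Q^*$ follows by backward induction from $0\le\hat r\le r$ and $\hat P\le P$. In the other direction, (1) and $V^*\le1$ give, for every pair $(x,a')$,

$$Q^*(x,a')\le\hat r(x,a')+\sum_u\hat P(u|x,a')V^*(u)+2\beta(n+1).$$

Let $\pi$ play $a$ at $s$ and follow a deterministic optimal policy of $M$ afterwards. Unroll the inequality along the run of $\pi$ in $\hat M$, until the run ends or leaves $R(s)$. The rewards contribute at most $\hat Q(s,a)$, leaving $R(s)$ contributes at most $n\zeta$, and the error terms contribute at most $2\beta(n+1)H$. The last two quantities sum to $\eta$. ∎

*Proof of Lemma 8.* Let $u\in R(s)$ with $s\in D_g$. Unwinding the definitions gives a sequence of hops from $s_1$ to $u$, each starting in $D$. It consists of:

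- one hop from $s_1$ into $Z_1$;
- for each $f\le g$, a $b_f$-chain from $Z_f$;
- for each $f<g$, a connecting hop from the end of that chain into $Z_{f+1}$;
- a final hop from $s$ to $u$.

By (2), a chain that spans $H_f$ layers has at most $1+H_f/W$ hops. The spans sum to at most $H$, so there are at most $2g+1+H/W\le d$ hops in all.

For each hop from $x$ to $y$, take a policy witnessing $y\in R(x)$, and use it in layers $h(x),\dots,h(y)-1$. These ranges are disjoint, so together the policies define a deterministic Markov policy $\rho_u$. In $\hat M$, with probability at least $\zeta^d$, it completes every hop while staying in the neighborhood of that hop's starting state. Since $\hat P\le P$, the same holds in $M$.

We count the states outside $D$ on such a path. The first hop stays in $Z_1\subseteq D$. Whether a hop satisfies the inequality in (2) does not depend on its target. So if a hop from $x$ occurs in a $b_f$-chain from $Z_f$, all of $R(x)$ lies in $D_f$, and this hop also stays in $D$.

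At most $G$ connecting and final hops remain. By (3), each can visit states outside $D$ only in its first $2W$ layers. This proves part 1.

For part 2, note that repeated states can be deleted from a chain without violating (2). Whether a state of layer $h$ belongs to $Z_g$, $D_g$ or $K$ is therefore determined by the bits and by the sets $R(x)$, up to layer $h$, for those $x\in D$ in earlier layers. The same data determine its hop sequence.

By Definition 5, these truncated sets and their witnessing policies depend only on $\hat M$ at states of $R(x)\subseteq K$ in layers before $h$. They are found by dynamic programming. The balls are found by a second dynamic program, which records, for each source and each state, the fewest hops in a valid chain between them. ∎
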